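# A SHORT PROOF OF THE MODERATE DEVIATIONS FOR LINEAR COMBINATIONS OF UNIFORM ORDER STATISTICS

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the moderate deviation theorem of Miao and Ma for linear combinations of uniform order statistics. A supporting line of a concave function shows that Chernoff's exponent is correct up to a logarithmic term, and the theorem follows by maximizing a parabola. As in the original proof, we assume a positive limiting variance and the negligibility of all $n+1$ centred weights. We also show that this negligibility condition is necessary.

*Keywords:* uniform order statistics, moderate deviation, large deviation, log-concavity

*Classification:* 62G30, 60F10

## 1. INTRODUCTION

Let $U_1,\dots,U_n$ be independent and uniformly distributed on $(0,1)$, with order statistics $U_{n,1}\le\cdots\le U_{n,n}$. An array of real constants $c_{n,i}$ defines the L-statistic

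$$T_n=\sum_{i=1}^n c_{n,i}U_{n,i}. \tag{1.1}$$

Sample quantiles, trimmed means and Gini's mean difference are of this form.

Three lines of earlier work concern us. *Deviations of L-statistics:* Cramér type theorems were proved by Vandemaele and Veraverbeke [12] and Gribkova [5], and a large deviation principle by Boistard [3]. Miao and Ma [6, Theorem 3.1] found the moderate deviations of (1.1) under a variance condition and a negligibility condition, with no smoothness of the coefficients. *Dirichlet weighted sums:* Belomestny et al. [2] obtained two-sided tail bounds by complex analysis, provided that the Dirichlet parameters attached to the extreme weights are large. *Log-concave distributions:* Brazitikos and Chasapis [4] compared the Cramér transform with probabilities of half-spaces; see also Pafis [7].

This note gives a simpler proof of the theorem of Miao and Ma. Their proof writes $T_n-\mathbb ET_n$ as a ratio and has four steps: an expansion of the Laplace transform of the numerator, the Gärtner–Ellis theorem, two exponential inequalities for the denominator, and an upper and a lower comparison of the ratio with its numerator. Only the expansion is kept here. The other three steps are replaced by one elementary inequality, valid for every $n$, which we prove in full. No large deviation theorem, change of measure or estimate of the denominator is needed.

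The ingredients have known sources. Miao and Ma clear the denominator as in (2.2) when they treat large deviations. Lemma 2.1 is a special case of classical convolution theorems [1, 9]. Lemma 2.2 is a one-sided form of the comparison in [4], where negative moments of the tail function are also used. Our contribution is the proof obtained by combining them, and the necessity of the negligibility condition.

Section 2 contains the two lemmas. Section 3 begins with the theorem and its proof, and then treats necessity and large deviations. Two examples are worked out in Section 4.

## 2. A KNOWN REPRESENTATION AND TWO LEMMAS

For $1\le k\le n+1$ put

$$B_{n,k}=\sum_{i=k}^n c_{n,i},\qquad D_n=\frac1{n+1}\sum_{j=1}^{n}B_{n,j},\qquad a_{n,k}=B_{n,k}-D_n .$$

Thus $B_{n,n+1}=0$ and $\sum_{k=1}^{n+1}a_{n,k}=0$. Throughout, $X_1,X_2,\dots$ are independent standard exponential variables, and $\log v=-\infty$ for $v\le0$.

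The partial sums $S_i=X_1+\cdots+X_i$, $i\le n+1$, have joint density $e^{-s_{n+1}}$ on $\{0<s_1<\cdots<s_{n+1}\}$. Conditioning on $S_{n+1}$ gives the familiar representation (see Pyke [10])

$$(U_{n,1},\dots,U_{n,n})\overset d=(S_1,\dots,S_n)/S_{n+1}. \tag{2.1}$$

Hence $T_n\overset d=\sum_{k=1}^{n+1}B_{n,k}X_k/S_{n+1}$, and $\mathbb ET_n=D_n$ by symmetry. Multiplying through by $S_{n+1}$, we get for every real $x$

$$\mathbb P(T_n-\mathbb ET_n>x)=\mathbb P\left(\sum_{k=1}^{n+1}(a_{n,k}-x)X_k>0\right). \tag{2.2}$$

**Lemma 2.1.** Let $W=\sum_{k=1}^m u_kX_k$, where the $u_k$ are real and at least one is positive. Then $G(y)=\mathbb P(W>y)$ is positive, continuous and log-concave on $\mathbb R$.

*Proof.* Start with a term having $u_k>0$, whose tail $\min\{1,e^{-y/u_k}\}$ has these properties. Adding an independent term with coefficient $u\ne0$ turns such a tail $G$ into

$$H(y)=\int_0^\infty G(y-us)e^{-s}\,\mathrm ds>0 .$$

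Substituting $z=y-us$ and differentiating gives $uH'=G-H$. Since $G$ is log-concave, $G(y-us)/G(y)$ is nondecreasing in $y$ if $u>0$ and nonincreasing if $u<0$. The same is then true of $H/G$. In both cases $(\log H)'=(G/H-1)/u$ is nonincreasing. □

**Lemma 2.2.** Let $W=\sum_{k=1}^m u_kX_k$, where the $u_k$ are real and not all zero, and let

$$K=\sup_{t\ge0}\sum_{k=1}^m\log(1-tu_k)\in[0,\infty].$$

Then

$$K\le-\log\mathbb P(W>0)\le K+\log(K+2)+2 .$$

*Proof.* If no $u_k$ is positive, all three quantities are infinite. Otherwise let $G$ be as in Lemma 2.1. By independence and Markov's inequality,

$$e^{-K}=\inf_{t\ge0}\mathbb Ee^{tW}\ge G(0)>0,$$

which is the first inequality.

The concave nonincreasing function $\log G$ lies below a supporting line at $0$. So there is $h\ge0$ with $e^{hy}\le G(0)/G(y)$ for all $y$. As $G$ is continuous, $G(W)$ is uniform on $(0,1)$. Therefore, for $0<\theta<1$,

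$$e^{-K}\le\mathbb Ee^{\theta hW}\le G(0)^\theta\,\mathbb E\,G(W)^{-\theta}=\frac{G(0)^\theta}{1-\theta}.$$

The choice $\theta=(K+1)/(K+2)$ gives

$$-\log G(0)\le\Big(1+\frac1{K+1}\Big)\big(K+\log(K+2)\big)\le K+\log(K+2)+2. \qquad\square$$

## 3. MODERATE AND LARGE DEVIATIONS FOR UNIFORM SAMPLES

We first prove the moderate deviation theorem.

**Theorem 3.1.** (Miao and Ma [6]) Let $T_n$ be given by (1.1), and let $b_n$ be positive numbers. Assume that

$$b_n\to\infty,\qquad \frac{b_n}{\sqrt n}\to0,\qquad \frac1n\sum_{k=1}^nB_{n,k}^2-D_n^2\to\sigma^2\in(0,\infty), \tag{3.1}$$

and

$$\frac{b_n}{\sqrt n}\max_{1\le k\le n+1}|B_{n,k}-D_n|\to0. \tag{3.2}$$

Then for every $r>0$,

$$\lim_{n\to\infty}\frac1{b_n^2}\log\mathbb P\left(\frac{\sqrt n}{b_n}|T_n-\mathbb ET_n|>r\right)=-\frac{r^2}{2\sigma^2}. \tag{3.3}$$

*Proof.* Put $\delta_n=b_n/\sqrt n$ and $u_k=\delta_n(a_{n,k}-r\delta_n)$. Sums and maxima run over $1\le k\le n+1$. By (2.2),

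$$\mathbb P(T_n-\mathbb ET_n>r\delta_n)=\mathbb P\Big(\sum u_kX_k>0\Big).$$

The term $k=n+1$ of (3.2) gives $D_n^2/n\to0$, so

$$\frac1n\sum a_{n,k}^2=\frac1n\sum B_{n,k}^2-\frac{n+1}nD_n^2\to\sigma^2. \tag{3.4}$$

Using (3.2), (3.4) and $\sum a_{n,k}=0$, we find

$$\max|u_k|\to0,\qquad \frac{\sum u_k}{b_n^2}=-\frac{n+1}n\,r\to-r,\qquad \frac{\sum u_k^2}{b_n^2}=\frac{\sum a_{n,k}^2+(n+1)r^2\delta_n^2}{n}\to\sigma^2 .$$

In particular $\sum|u_k|^3=o(b_n^2)$. Since $|\log(1-v)+v+v^2/2|\le|v|^3$ for $|v|\le1/2$,

$$f_n(t):=\frac1{b_n^2}\sum\log(1-tu_k)\to rt-\frac{\sigma^2t^2}2\quad\text{uniformly on }[0,3r/\sigma^2].$$

The limit is negative at the right endpoint. As $f_n$ is concave and $f_n(0)=0$, for large $n$ it is negative beyond that endpoint too. Hence $\sup_{t\ge0}f_n(t)\to r^2/(2\sigma^2)$. Lemma 2.2, with $K=b_n^2\sup_{t\ge0}f_n(t)$, now yields

$$\frac1{b_n^2}\log\mathbb P(T_n-\mathbb ET_n>r\delta_n)\to-\frac{r^2}{2\sigma^2}.$$

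The same holds for $-T_n$, which satisfies the same hypotheses. Adding the two tails gives (3.3). □

**Remark 3.2.** The statement printed in [6] takes the maximum in (3.2) over $k\le n$, whereas the proof there takes it over $k\le n+1$. The second range is the correct one.

Indeed, let $T_n=\sqrt n\,U_{n,n}$, with any $b_n\to\infty$ such that $b_n/\sqrt n\to0$. Then $a_{n,k}=\sqrt n/(n+1)$ for $k\le n$, and (3.1) holds with $\sigma^2=2$, so the printed hypotheses are met. But for large $n$,

$$\mathbb P\Big(T_n-\mathbb ET_n<-\frac{rb_n}{\sqrt n}\Big)=\Big(\frac n{n+1}-\frac{rb_n}n\Big)^n=e^{-(r+o(1))b_n},$$

and the limit in (3.3) is $0$.

The next result shows that Theorem 3.1 covers every case in which the printed statement is true.

**Proposition 3.3.** Assume (3.1). If (3.3) holds for every $r>0$, then (3.2) holds.

*Proof.* Keep the notation of the last proof and suppose that (3.2) fails. Replacing $T_n$ by $-T_n$ if necessary, we find $c>0$ with $\delta_n\max a_{n,k}\ge2c$ along a subsequence. Fix $r>0$. For large $n$ in this subsequence $\max u_k\ge c$, so only $t<1/c$ contributes to the supremum $K$. From $\log(1-v)\le-v$ we get

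$$K\le-\frac1c\sum u_k=\frac rc\cdot\frac{n+1}n\,b_n^2 .$$

Lemma 2.2 and (3.3) then give $r^2/(2\sigma^2)\le r/c$, which is false for large $r$. □

**Remark 3.4.** The result for trimmed sums [6, Theorem 3.2], read with the range $k\le n+1$ used in its proof, is the case of Theorem 3.1 in which $c_{n,i}=0$ outside $[\alpha_n,\beta_n]$. The weights $\widetilde D_{n,k}$ of that theorem are our $a_{n,k}$. Its variance condition is (3.4), which is equivalent to the one in (3.1) because $D_n^2/n\to0$.

Lemma 2.2 also applies to deviations of fixed size, for which [6] invokes the theorem of Plachky and Steinebach [8].

**Theorem 3.5.** Let $T_n$ be given by (1.1) and let $r,\tau>0$. Assume that

$$\Lambda_n(t)=-\frac1n\sum_{k=1}^{n+1}\log\big(1-t(a_{n,k}-r)\big)$$

has a finite limit $\Lambda(t)$ for each $t\in(0,\tau)$, and that $\Lambda$ has a strict local minimum at some $t_0\in(0,\tau)$. Then

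$$\lim_{n\to\infty}\frac1n\log\mathbb P(T_n-\mathbb ET_n>r)=\Lambda(t_0).$$

*Proof.* Choose a compact interval $J\subset(0,\tau)$, with $t_0$ in its interior, on which $t_0$ is the only minimizer of $\Lambda$. Pointwise convergence of finite convex functions on an open interval is uniform on compact subintervals [11, Theorem 10.8], so $\Lambda_n\to\Lambda$ uniformly on $J$. For large $n$, the convex function $\Lambda_n$ is larger at both ends of $J$ than at $t_0$, and therefore attains its infimum over $t\ge0$ in $J$. Thus $\inf_{t\ge0}\Lambda_n(t)\to\Lambda(t_0)$. Now apply (2.2) and Lemma 2.2 with $u_k=a_{n,k}-r$, for which $K=-n\inf_{t\ge0}\Lambda_n(t)$. □

The lower tail is obtained by passing to $-T_n$. Unlike [6, Theorem 3.3], this statement includes the index $k=n+1$ and requires the minimum to lie inside the interval. It does not assume that $\Lambda$ is differentiable.

## 4. TWO APPLICATIONS

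Let $b_n\to\infty$ and $b_n/\sqrt n\to0$. Condition (3.2) is automatic when the $B_{n,k}$ are uniformly bounded, so Remark 3.2 does not affect the applications in [6]. We recover two of them.

### 4.1. Central uniform order statistics

**Proposition 4.1.** Let $1\le k_n\le n$ be integers with $k_n/n\to p\in(0,1)$. Then $T_n=U_{n,k_n}$ satisfies (3.3) for every $r>0$, with $\sigma^2=p(1-p)$.

*Proof.* Here $B_{n,k}$ is $1$ for $k\le k_n$ and $0$ otherwise. Both $D_n$ and $n^{-1}\sum_kB_{n,k}^2$ tend to $p$, and Theorem 3.1 applies. □

### 4.2. Gini's mean difference

**Proposition 4.2.** The statistic $T_n=\frac1{n(n-1)}\sum_{i,j=1}^n|U_i-U_j|$ satisfies (3.3) for every $r>0$, with $\sigma^2=1/45$.

*Proof.* For $2\le k\le n$, the gap between $U_{n,k-1}$ and $U_{n,k}$ separates $(k-1)(n-k+1)$ unordered pairs of observations. So $T_n$ has the form (1.1) with

$$B_{n,k}=\frac{2(k-1)(n-k+1)}{n(n-1)}=2\,\frac kn\Big(1-\frac kn\Big)+O\Big(\frac1n\Big)$$

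uniformly in $k$. Riemann sums give $D_n\to1/3$ and $n^{-1}\sum_kB_{n,k}^2\to2/15$. Theorem 3.1 applies with $\sigma^2=2/15-1/9=1/45$. □
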